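# Computational Sample Complexity under Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio showed that a class of decision lists can be learnable from $O(1)$ examples and still force every polynomial-time learner to use $n^k$ examples. His classes keep a secret key in designated variables, whereas most standard concept classes are closed under renaming variables. We ask how large the gap can be for classes with this closure property, and show that it is essentially exponential.

We give one algorithm which learns every permutation-closed class of VC dimension $d\le n^{1/4}$, without being told the class, with $n2^{O(d)}$ mistakes and $\mathrm{poly}(n)2^{O(d)}$ time per trial. If the class is also closed under negating variables, then $2^{O(d)}$ mistakes suffice. In particular, every permutation-closed class of VC dimension $O(\log n)$ is learnable in polynomial time. If one-way functions exist, then both the exponential dependence on $d$ and the threshold $\log n$ are optimal.

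The upper bound rests on an exact structure theorem for the concepts in such classes. Its main ingredient is an extremal result: any family of more than $2^{cd}$ sets, for an absolute constant $c$, contains $d+1$ sets none of which is a boolean combination of the others.

## 1 Introduction

The number of examples needed to learn a concept class is determined by its Vapnik-Chervonenkis dimension [10, 17]. The number needed to learn it in polynomial time can be much larger. This paper studies how far apart the two numbers can be when the class gives no variable a special role.

Decatur, Goldreich and Ron [9] named the second quantity *computational sample complexity* and proved the first cryptographic separation. Servedio [21] then showed that the separation can be extreme for very simple concepts.

**Theorem 1 (Servedio)** *Let $k\ge1$. If length-preserving one-way permutations exist, then some class of $k$-decision lists is learnable from $O(1/\epsilon)$ examples but has computational sample complexity $\Theta(n^k/\epsilon)$.*

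Blanc, Koch, Strassle and Tan [3] have since obtained arbitrary polynomial gaps at VC dimension 1 from the exponential hardness of NP. So for general classes, VC dimension gives no upper bound on computational sample complexity.

In both constructions a concept first checks that a designated block of variables spells out a particular string. Concepts with different strings have disjoint supports, and this keeps the VC dimension constant. The class of *all* $k$-decision lists has no designated variables: it is closed under permuting and negating them. The same holds for halfspaces, juntas and DNF formulae. Such symmetry does not rule out every gap, since Daniely, Linial and Shalev-Shwartz [8] found a conditional polynomial gap for a natural class of dimension $\Theta(n)$. But can a symmetric class have a gap like that of Theorem 1?

Our first result describes the concepts in such a class. Suppose that $f$ belongs to a permutation-closed class of VC dimension $d\le n^{1/4}$. Then outside $2^{O(d)}$ Hamming balls of radius $O(d)$, the value $f(x)$ is determined by $d$ fixed bits of $x$ and the Hamming weight of $x$.

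Our second result is a single algorithm which learns all such concepts with $n2^{O(d)}$ mistakes, and with $2^{O(d)}$ mistakes if the class is also closed under negations. It follows that *every permutation-closed class which is learnable from $O((\log n)/\epsilon)$ examples is learnable in polynomial time*. We do not assume that the class is decidable or that its concepts have small circuits. The existence of small circuits is a consequence.

Our third result shows that these bounds are tight if one-way functions exist. For each $k$ there is a class closed under permutations and negations with VC dimension $O(\log n)$ and computational sample complexity $\Theta(n^k/\epsilon)$. Thus symmetry replaces the constant in Theorem 1 by exactly $\Theta(\log n)$. At dimension $\omega(\log n)$, polynomial-time learning can be impossible.

We know of no earlier bound of this kind. One can tabulate the one-inclusion predictor of [17] on the $n^{2^{O(d)}}$ orbits of $O(d)$-tuples of examples, but this gives a nonuniform learner whose size bound is polynomial only for constant $d$. The closest structural results are of two types.

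- Functions with polynomially many distinct permuted copies are known to be partially symmetric [4, 6]; see also [2]. Small VC dimension is a much weaker hypothesis. The indicator of one balanced string has exponentially many copies, and they form a class of dimension 1.
- Subsets of a group whose translates have small VC dimension are close to structured sets under the uniform measure [1, 7]. This does not suffice for distribution-free learning, because the distribution may be concentrated on the error set.

Our proofs use one source of shattering throughout. If each of several examples can be altered by a transposition which leaves the other examples fixed, then their labels can be changed independently. We show that any $2^{cd}$ well-separated points at which $f$ is very sensitive would contain $d+1$ such examples. So the very sensitive points lie in few balls, and away from them $f$ is partially symmetric. The learner runs one Perceptron for each ball it discovers, together with background Perceptrons for the rest of the cube.

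Section 2 gives definitions. Section 3 proves the structure theorem, Section 4 presents the algorithm, and Section 5 constructs the hard classes. Section 6 lists some open problems.

## 2 Preliminaries

A *concept* is a function $f:\{0,1\}^n\to\{0,1\}$. As in [9, 21], $\mathcal{ITSC}(C;n,\epsilon)$ is the number of examples needed to PAC learn the class $C$ to error $\epsilon$, with success probability $9/10$, under every distribution. The quantity $\mathcal{CSC}(C;n,\epsilon)$ is defined in the same way for learners which run in time $\mathrm{poly}(n,1/\epsilon)$ and output arbitrary circuits. A class of VC dimension $d\ge2$ has $\mathcal{ITSC}=\Theta(d/\epsilon)$ [10, 17]. Our lower bounds concern the range $1/\mathrm{poly}(n)\le\epsilon\le1/16$.

An on-line learner which makes at most $M\ge 1$ mistakes on every sequence of examples yields, with polynomial overhead, a PAC learner which uses $O(M/\epsilon)$ examples [18].

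An *isometry* is a map $\gamma(x)_i=x_{\pi(i)}\oplus c_i$, where $\pi$ is a permutation of $[n]$ and $c\in\{0,1\}^n$. A class $C$ is *isometry-closed* if $f\circ\gamma\in C$ for every $f\in C$ and every isometry $\gamma$. It is *permutation-closed* if this holds for all isometries with $c=0^n$.

We write $|x|$ for the Hamming weight of $x$, $x_J$ for its restriction to $J$, and $x\oplus W$ for $x$ with the coordinates in $W$ flipped. Distances and balls refer to the Hamming metric. Logarithms are to base 2, and $\binom m{\le \ell}=\sum_{i\le\ell}\binom mi$, which is at most $(em/\ell)^\ell$ for $1\le\ell\le m$.

We use two standard inequalities.

- *The Sauer-Shelah lemma* [20]: a class of VC dimension at most $s$ has at most $(em/s)^s$ restrictions to any $m\ge s\ge1$ points.
- *Shearer's inequality* [5]: if $Y\subseteq\{0,1\}^\Omega$ is nonempty and a random set $\Omega'\subseteq\Omega$ contains each coordinate with probability at least $1-\delta$, then the projection $Y'$ of $Y$ to $\Omega'$ satisfies $\mathbf E\log|Y'|\ge(1-\delta)\log|Y|$.

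**Fact 2** *Let $f$ belong to a permutation-closed class of VC dimension at most $d$. Let $x^1,\dots,x^s$ be points, and let $\tau_1,\dots,\tau_s$ be transpositions of pairwise disjoint pairs of coordinates. Suppose that $\tau_l$ fixes $x^m$ for $m\ne l$, and that $f(\tau_lx^l)\ne f(x^l)$ for each $l$. Then $s\le d$.*

Indeed, composing $f$ with $\prod_{l\in T}\tau_l$ changes its value at $x^l$ exactly when $l\in T$, so the points are shattered.

## 3 The Structure of Permutation-Closed Classes

This section establishes the following theorem.

**Theorem 3** *There are constants $c,n_0$ such that the following holds for $n\ge n_0$ and $1\le d\le n^{1/4}$. Let $f$ belong to a permutation-closed class of VC dimension at most $d$. Then there are a set $J$ of at most $d$ coordinates, a function $G$, and a union $E$ of at most $2^{cd}$ balls of radius $cd$, such that*
$$f(x)=G(x_J,|x|)\qquad\text{for every }x\notin E.$$

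All implied constants in Sections 3 and 4 are absolute, and $n_0$ is chosen last.

### 3.1 Irredundant families

Let $\Omega$ be a finite set. A point $z\in\{0,1\}^\Omega$ *splits* the pair $\{i,j\}$ if $z_i\ne z_j$. A set of points is *irredundant* if each member has a *private pair*, that is, a pair which it splits and no other member splits. Equivalently, no member, viewed as a subset of $\Omega$, is a boolean combination of the others.

**Theorem 4** *There is an integer $c_0$ such that for every $d\ge1$, every $Z\subseteq\{0,1\}^\Omega$ with $|Z|>2^{c_0d}$ has an irredundant subset of size $d+1$.*

The bound does not depend on $|\Omega|$. It is optimal up to the value of $c_0$, as the $2^d$ linear functions on $\Omega=\mathbb F_2^d$ show.

The proof repeatedly halves the size of the largest irredundant subset, at the price of doubling the number of cells in a partition of $\Omega$. For a partition $P$ of $\Omega$, let $\mathrm{irr}(Z,P)$ be the largest size of a subset of $Z$ in which each member has a private pair lying inside a cell of $P$.

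A *star of size $s$* in $Z$ consists of points $z^0,\dots,z^s\in Z$ and distinct coordinates $i_1,\dots,i_s$ such that, among these coordinates, $z^l$ differs from $z^0$ exactly at $i_l$. The largest size of a star is the *star number* of Hanneke and Yang [15]. It is at least the VC dimension of $Z$, viewed as a class of functions on $\Omega$.

**Claim 5** *The star number of $Z$ is at most $\mathrm{irr}(Z,P)+2|P|$.*

**Proof:** Group the coordinates of a star by their cell and by their value in $z^0$. There are at most $2|P|$ groups. From each nonempty group set aside one coordinate, and discard the corresponding point. For each remaining $z^l$ with $l\geq 1$, the coordinate $i_l$ and the coordinate set aside from its group form a private pair. ∎

**Claim 6** *Let $Z$ be nonempty with star number at most $s$, where $s\geq 1$, and let $m\ge s$ be an integer. For every partition $P$ there are a projection $Z'$ of a nonempty subset of $Z$, and a partition $P'$ of the coordinates of $Z'$, such that*
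$$|P'|\le2|P|,\qquad \mathrm{irr}(Z',P')\le\tfrac12\,\mathrm{irr}(Z,P),$$
$$\log|Z'|\ge\Big(1-\frac{4s}m\Big)\log|Z|-s\log\frac{em}s-2.$$

**Proof:** We may assume that $\Omega\neq\emptyset$. Put $N=(em/s)^s$ and $\delta=2s/m$. Call $Y\subseteq Z$ *large* if $|Y|\ge|Z|/(4N)$. Call a coordinate *live* in $Y$ if the members of $Y$ do not all agree on it.

We first show that for every distribution $\nu$ on $\Omega$, there is a large $Y$ whose live coordinates have measure at most $\delta$. Draw $z$ uniformly from $Z$, and draw $i_1,\dots,i_{m+1}$ independently from $\nu$. Let $Y$ consist of the points of $Z$ which agree with $z$ on $i_1,\dots,i_m$.

We use a leave-one-out argument from [14]. Consider the indices $l\le m+1$ for which some point of $Z$ differs from $z$ at $i_l$ and agrees with $z$ at the other $m$ draws. These indices give a star, so there are at most $s$ of them. By symmetry, $i_{m+1}$ is live in $Y$ with probability at most $s/(m+1)$. Hence the live coordinates have measure greater than $\delta$ with probability less than $1/2$. By the Sauer-Shelah lemma the first $m$ draws divide $Z$ into at most $N$ classes, so $Y$ fails to be large with probability at most $1/4$. A suitable $Y$ therefore exists.

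By the minimax theorem, there is a distribution on large sets under which each coordinate is live with probability at most $\delta$. Draw $Y_1,Y_2$ independently from it. Let $Z_1$ be the projection of $Y_1$ to the coordinates which are not live in $Y_2$, and define $Z_2$ symmetrically. By Shearer's inequality, the sum of the two nonnegative losses $\log|Y_b|-\log|Z_b|$ has expectation at most $2\delta\log|Z|$. Fix an outcome in which the sum is at most this value. Then both $Z_1$ and $Z_2$ satisfy the required size bound.

To define $P_1$, restrict $P$ to the coordinates of $Z_1$ and divide each cell according to the common value of the members of $Y_2$. Define $P_2$ symmetrically. No member of $Y_2$ splits a pair inside a cell of $P_1$, and no member of $Y_1$ splits a pair inside a cell of $P_2$. Now take sets witnessing $\mathrm{irr}(Z_1,P_1)$ and $\mathrm{irr}(Z_2,P_2)$, and lift them to $Y_1$ and $Y_2$. The lifts are disjoint, and each private pair remains private in their union. Hence
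$$\mathrm{irr}(Z_1,P_1)+\mathrm{irr}(Z_2,P_2)\le\mathrm{irr}(Z,P),$$
and we take for $(Z',P')$ the pair with the smaller value. ∎

**Proof of Theorem 4:** Suppose that $Z$ has no irredundant subset of size $d+1$. Start from $Z_0=Z$ and the partition with one cell, and apply Claim 6 a total of $H=\lfloor\log d\rfloor+1$ times with $m=48d$. After $h$ steps we have $|P_h|\le2^h$ and $\mathrm{irr}(Z_h,P_h)\le d/2^h$. By Claim 5, the next step may use
$$s_h=d/2^h+2^{h+1}.$$

Since $2^H\le2d$, we have $\sum_{h<H}s_h\le6d$ and $\sum_{h<H}\sqrt{s_h}=O(\sqrt d)$. The first bound gives $\sum_h4s_h/m\le1/2$. The second, together with $\log y\le2\sqrt y$, gives $\sum_hs_h\log(em/s_h)=O(d)$. As $|Z_h|\le|Z|$ for all $h$, summing the losses yields
$$\log|Z_H|\ge\tfrac12\log|Z|-O(d).$$
Finally $\mathrm{irr}(Z_H,P_H)<1$, so every point of $Z_H$ is constant on every cell. Thus $\log|Z_H|\le|P_H|\le2d$, and $\log|Z|=O(d)$. ∎

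### 3.2 Rough and smooth points

Fix $f$ as in Theorem 3. A *swap at $x$* is a pair $p$ which $x$ splits. It is *sensitive* if $f(x\oplus p)\ne f(x)$.

**Claim 7** *For each $x$ there is a set $J(x)$ of at most $3d$ coordinates such that the swaps at $x$ which avoid $J(x)$ are either all sensitive or all insensitive.*

**Proof:** Start with the empty set. The swaps avoiding the current set form a complete bipartite graph. If they are not all of one kind, then two of them, $\{i,j\}$ and $\{i,j'\}$, share a coordinate and are of different kinds. Add $i,j,j'$ to the set and repeat. The points $x\oplus\{i,j\}$ and the transpositions $(j\,j')$ obtained in this way satisfy the hypothesis of Fact 2. So there are at most $d$ rounds. ∎

Fix such a set $J(x)$ for each $x$. Call $x$ *smooth* if no swap avoiding $J(x)$ is sensitive, and *rough* otherwise.

**Claim 8** *The rough points are covered by $2^{O(d)}$ balls of radius $O(d)$.*

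**Proof:** Put $K=2^{(c_0+4)d}$ and $\rho=2(c_0+4)d$. It suffices to show that there is no set $Z$ of $K$ rough points with pairwise distances greater than $\rho$, since a maximal separated set then supplies the centers.

Suppose that $Z$ exists. Choose $U\subseteq[n]$ uniformly at random, and keep those $z\in Z$ for which $J(z)\cap U=\emptyset$. The expected number of points kept is at least $K2^{-3d}=2^{(c_0+1)d}$. The expected number of pairs of points of $Z$ which agree on $U$ is less than $K^22^{-\rho}=1$. So for some $U$, the kept points have more than $2^{c_0d}$ distinct restrictions to $U$. By Theorem 4 they include points $z^1,\dots,z^{d+1}$ with private pairs inside $U$. Let $\tau_l$ transpose the private pair of $z^l$.

These pairs may overlap, so we verify shattering directly. For $T\subseteq[d+1]$, let $\pi_T$ be the product, in any order, of the $\tau_l$ with $l\in T$. For $m\ne l$ the map $\tau_m$ fixes $z^l$, and hence sends $z^l\oplus W$ to $z^l\oplus\tau_m(W)$. Thus $\pi_Tz^l=z^l$ if $l\notin T$, while $\pi_Tz^l=z^l\oplus p$ for some pair $p\subseteq U$ if $l\in T$. In the second case $p$ is a swap at $z^l$, because permutations preserve weight. It avoids $J(z^l)$, so it is sensitive. The concepts $f\circ\pi_T$ therefore shatter $d+1$ points, a contradiction. ∎

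Let $B$ be the set of points within distance $2d+2$ of a rough point, of $0^n$, or of $1^n$. By Claim 8, $|B|\le n^{O(d)}$.

**Claim 9** *Some set $J'$ of at most $28d^3$ coordinates meets every sensitive swap at every point outside $B$.*

**Proof:** Consider the graph of all pairs which are sensitive swaps at some point outside $B$. We show that it has no matching of size $L=14d^3$. The vertices of a maximal matching then form $J'$.

Suppose that such a matching exists, and fix a witness $x_p\notin B$ for each of its pairs $p$. Draw distinct pairs $p_1,\dots,p_{d+1}$ from the matching uniformly at random. For each $l$ we try to make the witness for $p_l$ constant on the other drawn pairs.

Start with $y=x_{p_l}$, and let $\beta$ be a bit which occurs at least $n/2$ times in $y$. For each $m\ne l$, in increasing order, do the following.

1. If $p_m$ meets $J(y)\cup J(y\oplus p_l)$, declare failure.
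2. Otherwise, if $y$ splits $p_m$, swap the coordinate of $p_m$ holding $1-\beta$ with the first coordinate holding $\beta$ which lies outside the matching and outside $J(y)\cup J(y\oplus p_l)$.

The coordinate in step 2 exists because $n/2>2L+6d$. Both $y$ and $y\oplus p_l$ stay within distance $2d+2$ of $x_{p_l}$, so they are smooth. Hence step 2 changes neither $f(y)$ nor $f(y\oplus p_l)$.

Given $p_l$ and the pairs already processed for this $l$, step 1 fails with probability at most $6d/(L-d)$. Since $d(d+1)\cdot6d<L-d$, some choice of pairs causes no failure for any $l$. The resulting $d+1$ points, with the transpositions of $p_1,\dots,p_{d+1}$, contradict Fact 2. ∎

### 3.3 Proof of Theorem 3

Let $U=[n]\setminus J'$, so that $|U|\ge0.9n$. Since $d\le n^{1/4}$ and $|B|\le n^{O(d)}$, we can choose an integer $q=O(d)$ with
$$q\ge2d\qquad\text{and}\qquad\binom{\lfloor n/4\rfloor}q>2(d+1)\,n|B|.\tag{1}$$

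A *layer* is a nonempty set of the form $\{x: x_{J'}=Q,\ |x|=k\}$. Call it *wide* if its points have at least $q$ ones and at least $q$ zeros in $U$. From any point of a wide layer, $q$ swaps inside $U$ can reach at least $\binom{\lfloor n/4\rfloor}q$ different points. Call a point *typical* if $f$ takes on it the majority value of its layer.

**Each layer has at most $n|B|$ atypical points.** Let $x,y$ be independent uniform points of a layer $\Lambda$. Conditioned on their distance, they are distributed as the endpoints of a fixed path of at most $n$ swaps inside $U$, moved by a uniformly random permutation of $U$. Each point of the moved path is uniform in $\Lambda$. By Claim 9, if $f(x)\ne f(y)$ then some step of the path starts in $B$. So $\Pr[f(x)\ne f(y)]\le n|B|/|\Lambda|$. If $\alpha\le1/2$ is the fraction of atypical points, then this probability equals $2\alpha(1-\alpha)\ge\alpha$, which proves the bound.

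Together with (1), this has two consequences.

(i) Any $2(d+1)$ points of wide layers can be made typical simultaneously by one permutation of $U$. This follows from a union bound for a random permutation.

(ii) A point of a wide layer at distance more than $2q$ from $B$ is typical. Indeed, by Claim 9 all points reachable from it by $q$ swaps inside $U$ have the same label as it does.

**Only $d$ coordinates affect the majority values.** Let $J$ consist of those $i\in J'$ for which there are two wide layers with the same weight and different majority values, whose patterns on $J'$ differ only at $i$.

Suppose that $J$ contains distinct $i_1,\dots,i_{d+1}$. Fix distinct $j_1,\dots,j_{d+1}\in U$, and let $\tau_l=(i_l\,j_l)$. As $q\ge d+1$, the first of the two layers for $i_l$ contains a point $x^l$ which splits $\{i_l,j_l\}$ and no other pair $\{i_m,j_m\}$. Then $\tau_lx^l$ lies in the second layer. By (i), after permuting $U$ and renaming the $j_l$ accordingly, all the points $x^l$ and $\tau_lx^l$ are typical. This contradicts Fact 2. Hence $|J|\le d$.

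At weight $k$, a pattern $Q$ gives a wide layer exactly when $k-|U|+q\le|Q|\le k-q$. Since $|U|-2q\ge|J'|$, one of these two inequalities holds for all $Q$. So the patterns of wide layers of weight $k$ form a downward closed or an upward closed family. Any two of them which agree on $J$ are therefore joined, within the family, by single flips outside $J$. It follows that the majority value of the wide layer containing $x$ has the form $G(x_J,|x|)$.

**Points far from $B$ agree with $G$.** Let $x$ be at distance more than $4q$ from $B$. If its layer is wide, then $f(x)=G(x_J,|x|)$ by (ii). Otherwise suppose that $x$ has fewer than $q$ ones in $U$; the case of zeros is symmetric.

Since $0^n\in B$, the point $x$ has more than $3q\ge 6d$ ones in $J'$. So we can swap a one in $J'\setminus(J\cup J(x))$ with a zero in $U\setminus J(x)$. As $x$ is smooth, this preserves $f(x)$, and it also preserves $x_J$ and $|x|$. After at most $q$ such steps we reach a point of a wide layer at distance more than $2q$ from $B$. By (ii), $f(x)=G(x_J,|x|)$.

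By Claim 8, the points within distance $4q$ of $B$ are covered by $2^{O(d)}$ balls of radius $O(d)$. We take $E$ to be the union of these balls. ∎

## 4 A Universal Learning Algorithm

We now turn the structure theorem into a learner.

**Theorem 10** *There is a deterministic on-line algorithm which, given only $n$ and an integer $1\le d\le n^{1/4}$, uses $\mathrm{poly}(n)2^{O(d)}$ time per trial and makes at most $n2^{O(d)}$ mistakes on any permutation-closed class of VC dimension at most $d$. A variant makes at most $2^{O(d)}$ mistakes on any isometry-closed class of VC dimension at most $d$. Consequently, when $d=O(\log n)$,*
$$\mathcal{CSC}(C;n,\epsilon)\le n2^{O(d)}/\epsilon\qquad\text{and}\qquad\mathcal{CSC}(C;n,\epsilon)\le2^{O(d)}/\epsilon$$
*in the two cases respectively.*

For $n<n_0$ the algorithm memorizes examples, so assume that $n\ge n_0$. Fix a target $f$.

Suppose that each point $x$ of a set $X$ has a set $\Phi(x)$ of at most $2^{O(d)}$ *features*, which can be listed in time $\mathrm{poly}(n)2^{O(d)}$ without knowledge of $f$. We say that $f$ has a *small expansion on $X$* if there are real weights with
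$$f(x)=\sum_{\phi\in\Phi(x)}w_\phi\quad(x\in X),\qquad\qquad\sum_\phi w_\phi^2\le2^{O(d)}.$$
The total number of features is unrestricted.

Novikoff's theorem [19] states that if all examples have squared norm at most $A$, and a vector of squared norm at most $A'$ separates them with margin 1, then the Perceptron makes at most $AA'$ mistakes. Applying it to $2f-1$, with one added constant feature, gives the following.

**Fact 11** *If $f$ has a small expansion on $X$, then the Perceptron makes $2^{O(d)}$ mistakes on any sequence from $X$. If it stores only its nonzero weights, it uses $\mathrm{poly}(n)2^{O(d)}$ time per trial.*

### 4.1 Inside a ball

Sets $Q_1,\dots,Q_k$ are *disjointly representable* if each has an element, its *representative*, which lies in none of the others.

**Theorem 12 (Frankl and Pach [11])** *A family of $j$-element sets with no $k$ disjointly representable members has size at most $\binom{j+k-1}{j}$.*

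**Claim 13** *For every point $a$ and every $r=O(d)$, the concept $f$ has a small expansion on the ball of radius $r$ about $a$. The features depend only on $a$, $r$ and $d$.*

**Proof:** Write $h(W)=f(a\oplus W)$. Call $S_0=\{i:a_i=0\}$ and $S_1=\{i:a_i=1\}$ the *sides*. Let $Y$ consist of the first $r+2d$ coordinates of each side, or of the whole side if it is smaller. We will replace inessential coordinates of $W$ by coordinates of $Y$, using a majority rule reminiscent of the one for low-sensitivity functions in [13].

Fix a side $S\not\subseteq Y$. For $|V|<r$, consider the function $j\mapsto h(V\cup\{j\})$ on $S\setminus V$. It cannot take both values $d+1$ times, since the permutations of $S\setminus V$ would then shatter $d+1$ points. So it takes one value at all but at most $d$ coordinates. Call the remaining coordinates *unusual for $V$*. The set $(Y\cap S)\setminus V$ has at least $2d+1$ elements, so the usual value is the majority value on this set.

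Call $Q\subseteq S\setminus Y$ *closed* if every $i\in Q$ is unusual for some $V$ with $V\cap S\subseteq(Q\cup Y)\setminus\{i\}$. Unions of closed sets are closed, so every $Q\subseteq S\setminus Y$ has a largest closed subset $Q^\circ$.

*There are few closed sets.* Suppose that $3d+2$ closed sets are disjointly representable. Keep $d+1$ of them, with representatives $i_l$ and corresponding witnesses $V_l$. Among the other $2d+1$ representatives, greedily choose distinct $j_1,\dots,j_{d+1}$ such that $j_l$ is not unusual for $V_l$. The points $a\oplus(V_l\cup\{i_l\})$ and the transpositions $(i_l\,j_l)$ then contradict Fact 2. By Theorem 12, the number of closed sets of size at most $r$ is therefore at most
$$\sum_{j\le r}\binom{j+3d+1}j\le2^{r+3d+2}.$$

*Closed sets determine $h$.* Let $W,W'$ have the same size, at most $r$, and agree outside $S\setminus Y$. Let $Q,Q'$ be their parts in $S\setminus Y$, and suppose that $Q^\circ=Q'^\circ$. We prove $h(W)=h(W')$ by induction on $|Q|-|Q^\circ|$.

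If this number is zero then $W=W'$. Otherwise neither $Q$ nor $Q'$ is closed. Choose $i\in Q$ and $i'\in Q'$ which violate the definition. They lie outside $Q^\circ$, and $i$ is not unusual for $W\setminus\{i\}$. Therefore
$$h(W)=\operatorname*{majority}_{j\in(Y\cap S)\setminus W}\ h\big((W\setminus\{i\})\cup\{j\}\big).$$
The same formula holds for $W'$ and $i'$, with the same range of $j$. Corresponding terms are equal by induction, so $h(W)=h(W')$.

*The expansion.* For $Q\subseteq[n]\setminus Y$, define $Q^\circ$ separately on each side. Let the *type* of $W$ be $\theta(W)=(W\cap Y,\,|W\cap S_0|,\,|W\cap S_1|)$. There are $2^{O(d)}$ types with $|W|\le r$. Applying the previous step to one side at a time, we get
$$h(W)=\Psi_{\theta(W)}\big((W\setminus Y)^\circ\big)\qquad(|W|\le r)$$
for some boolean functions $\Psi_\theta$, which we set to zero where unspecified.

Give $a\oplus W$ the features $(\theta(W),Q)$ for $Q\subseteq W\setminus Y$. There are at most $2^r$ of them. For $|Q|\le r$ put
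$$w_{\theta,Q}=\sum_{T\subseteq Q}(-1)^{|Q\setminus T|}\,\Psi_\theta(T^\circ).$$
By Möbius inversion, the weights of the features of $a\oplus W$ sum to $h(W)$. If $i\in Q\setminus Q^\circ$, then no closed subset of $Q$ contains $i$, so the terms of $w_{\theta,Q}$ cancel in pairs. Hence only $2^{O(d)}$ weights are nonzero, and each has absolute value at most $2^r$. ∎

### 4.2 Outside the balls

Let $J,G,E$ be given by Theorem 3. Searching for $J$ could take time $n^d$, so we use the bound on the VC dimension once more.

**Claim 14** *For each $k$, the concept $f$ has a small expansion on $\{x\notin E:|x|=k\}$. If the class is isometry-closed, then after two balls of radius $O(d)$ are added to $E$, it has a small expansion on $\{x\notin E:|x|\equiv b \pmod 2\}$ for each $b\in\{0,1\}$.*

**Proof:** Since $|E|\le n^{O(d)}$, there is $k_0=O(d)$, with $k_0\ge2d+2$, such that each set $\{x:x_J=Q,\ |x|=k\}$ with $k_0\le k\le n-k_0$ has more than $(d+1)|E|$ points. A union bound for a random permutation gives the following.

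($*$) Any $d+1$ points with weights in $[k_0,n-k_0]$ can be moved out of $E$ by one permutation which fixes $J$ pointwise.

Let $k^*=\min(k,n-k)$, and let $\ell\le d$ be the number of variables on which $G(\cdot,k)$ depends. We show that $\binom{k^*}{\le\ell}\le2^{O(d)}$. This is immediate if $\ell=0$ or $k^*<k_0$, so assume otherwise.

Put $u=\lfloor\log(k^*/\ell)\rfloor$. Assign to each of the $\ell$ relevant variables its own block of $2^u$ coordinates, indexed by $\{0,1\}^u$. For each relevant variable $i$ and each $j\le u$, form a point as follows.

- In the block of $i$, each coordinate holds the $j$-th bit of its index.
- The other blocks are constant, with values that make $G(\cdot,k)$ sensitive to $i$.
- The remaining coordinates bring the weight to $k$. This is possible because $\ell2^u\le k^*$.

By choosing which coordinate to read from each block, the permuted copies of $G(\cdot,k)$ shatter these $\ell u$ points. By ($*$), the permuted copies of $f$ realize the same labellings on any $d+1$ of them. Hence $\ell u\le d$, and
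$$\binom{k^*}{\le\ell}\le\Big(\frac{ek^*}\ell\Big)^\ell\le(e2^{u+1})^\ell\le(4e)^d.\tag{2}$$

A boolean function of $\ell$ variables is a multilinear polynomial in those variables, and also in their complements, with at most $2^\ell$ coefficients, each of absolute value at most $2^\ell$. As the features of $x$ we take all sets of at most $\ell'$ coordinates holding its rarer bit. Here $\ell'$ is the largest integer at most $d$ with $\binom{k^*}{\le\ell'}\le2^{c'd}$. For a large enough absolute constant $c'$ we have $\ell'\ge\ell$, which proves the first assertion.

Now let the class be isometry-closed. Suppose that $G(Q,k)\ne G(Q,k+2)$ for some $Q$ and some $k_0\le k\le n-k_0-2$. Fix a set $D$ of $d+1$ coordinates outside $J$. For any $T\subseteq D$, choose $v$ of weight $k+1$ with $v_J=Q$, whose ones in $D$ are exactly $T$. For $j\in D$, the point $v\oplus\{j\}$ has weight $k$ if $j\in T$ and weight $k+2$ otherwise. Translating by $v$ and then applying ($*$), we see that the class shatters the $d+1$ unit vectors indexed by $D$. This is a contradiction.

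So for $k_0\le k\le n-k_0$, the function $G(\cdot,k)$ depends only on the parity of $k$. Add to $E$ the balls of radius $k_0$ about $0^n$ and $1^n$. Applying (2) to a weight of each parity with $k^*\ge n/3$ gives $\binom n{\le\ell}\le(12e)^d$. As the features of $x$ we may therefore take all sets of at most $\ell'$ of its ones, where $\ell'$ is now defined with $n$ in place of $k^*$. ∎

### 4.3 Proof of Theorem 10

The set $E$ is covered by $K=2^{O(d)}$ balls of radius $R=O(d)$. Let $M=2^{O(d)}$ be a mistake bound from Fact 11 which is valid for Claim 13 with $r=2R$ and for Claim 14. The numbers $K,R,M$ depend only on $d$.

The algorithm keeps one *background* Perceptron for each Hamming weight, or one for each parity in the isometry-closed variant. It also keeps a list of *centers*, initially empty, each with its own *local* Perceptron. On an example $x$ it acts as follows.

1. If some center is within distance $2R$ of $x$, use the local Perceptron of the first such center, and update it on a mistake.
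2. Otherwise use the background Perceptron for $x$. On a mistake, update it and append $x$ to the list of centers.
3. Reset a background Perceptron whenever it has made $M+1$ mistakes since it was last started.

The centers are exactly the background mistakes, and their pairwise distances exceed $2R$. So at most $K$ of them lie in $E$. A Perceptron changes state only on mistakes, so by Claim 14 every run which ends in a reset contains a mistake in $E$. Hence there are at most $K$ resets in total.

With $P$ background Perceptrons, there are thus at most $K(M+1)+PM$ centers. By Claim 13 each local Perceptron makes at most $M$ mistakes. The total number of mistakes is at most
$$(M+1)\big(K(M+1)+PM\big)=P\cdot2^{O(d)},$$
where $P=n+1$ or $P=2$. Each trial takes time $\mathrm{poly}(n)2^{O(d)}$. The PAC bounds follow from the conversion in Section 2. ∎

Supplying counterexamples until none remain shows that $f$ has a circuit of size $\mathrm{poly}(n)2^{O(d)}$. Note also that an algorithm which is not told the class cannot avoid the factor $n$ in the permutation-closed case, since each function of $|x|$ forms a permutation-closed class by itself.

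## 5 An Exponential Gap

We now show that the dependence on $d$ in Theorem 10 cannot be improved, even by a learner designed for one class. Hardness assumptions here are against circuits. A one-way function is *subexponentially hard* if, for some $\eta>0$, circuits of size $2^{\lambda^\eta}$ invert it on $\lambda$-bit inputs with probability at most $2^{-\lambda^\eta}$.

**Theorem 15** *Let $\mu=\mu(n)\le n^{1/4}$ be an integer computable in time $\mathrm{poly}(n)$. Suppose either that $\mu=\Omega(\log n)$ and one-way functions exist, or that $\mu=\omega(\log\log n)$ and subexponentially hard one-way functions exist. Then there is an isometry-closed class $C_\mu$ of polynomial-size circuits, of VC dimension $O(\mu)$, such that:*

- *if $\mu=O(\log n)$, then $\mathcal{CSC}(C_\mu;n,\epsilon)=\Theta(2^\mu/\epsilon)$;*
- *if $\mu=\omega(\log n)$, then $C_\mu$ is not PAC learnable in polynomial time.*

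Taking $\mu=\lceil k\log n\rceil$ gives $\mathcal{ITSC}=O((\log n)/\epsilon)$ and $\mathcal{CSC}=\Theta(n^k/\epsilon)$.

### 5.1 The Concept Class $C_\mu$

Set
$$M=2^\mu,\qquad t=\min(n,2^\mu),\qquad\lambda=\lfloor t/40\rfloor,\qquad s=200\mu.$$
For large $n$ we have $\log t\le\mu\le t/80$, and also $t=\omega(\log n)$. Under either hypothesis, the constructions of [12, 16] give polynomial-time computable functions $F_v:\{0,1\}^\mu\to\{0,1\}^{t-\mu}$, indexed by keys $v\in\{0,1\}^\lambda$, such that no oracle circuit of size $\mathrm{poly}(n)$ distinguishes a random $F_v$ from a random function with constant advantage.

Let $H$ be a random polynomial of degree at most $s$ over the field with $2^{t-\mu}$ elements. Its values are uniform and $(s+1)$-wise independent. For each *index* $\iota=(v,u)\in\{0,1\}^{\lambda+\mu}$, viewed as a field element, define
$$y_\iota=\big(u,\ F_v(u)\oplus H(\iota)\big)\in\{0,1\}^t,$$
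and let $A_v=\{y_{(v,u)}:u\in\{0,1\}^\mu\}$.

An isometry *touches* coordinate $i$ if $\pi(i)\ne i$ or $c_i=1$. A *short equation* is one of the form $x_i=b$ or $x_i\oplus x_j=b$. Call a key $v$ *bad* if $A_v$ contains $s+1$ points, each of which violates a short equation satisfied by the other $s$.

**Claim 16** *With probability $1-o(1)$ over $H$, the following hold.*

(a) *Points with distinct indices are at distance more than $t/4$.*

(b) *Each isometry of $\{0,1\}^t$ which touches more than $t/4$ coordinates maps fewer than $s$ of the points $y_\iota$ to points of the same form.*

(c) *Only an $o(1)$ fraction of the keys are bad.*

**Proof:** There are $N=2^\lambda M$ indices, and $NM\le2^{t/20}$. For $j\le s+1$ distinct indices, any event concerning the corresponding points has probability at most $M^j$ times its probability for independent uniform points.

By Hoeffding's inequality, (a) fails with probability at most $(NM)^2e^{-t/8}=o(1)$.

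For (b), fix an isometry $\gamma$ which touches more than $t/4$ coordinates. It fixes a uniform point with probability at most $2^{-t/8}$, since a cycle of length $L\ge2$ imposes at least $L/2$ independent constraints, and a coordinate negated in place allows no fixed point. Draw an arc $\iota\to\iota'$ when $\gamma y_\iota=y_{\iota'}$, allowing loops. Under (a), each arc shares an index with at most two other arcs. So any $s$ arcs include $\lceil s/3\rceil$ with pairwise disjoint index sets. The probability that such arcs exist is at most
$$\big(NM2^{-t/8}+(NM)^22^{-t}\big)^{s/3}\le2^{-ts/60}.$$
There are at most $(2t)^t\le2^{2\mu t}$ isometries, so a union bound proves (b).

For (c), fix a key, $s+1$ of its indices, and $s+1$ short equations. The prescribed values of the linear forms at the points make up an identity matrix plus a matrix of rank at most 1. They can therefore be attained only if the forms have rank at least $s$. In that case independent uniform points attain them with probability at most $2^{-s(s+1)}$. There are at most $2t^2$ short equations, so each key is bad with probability at most $(2t^2M^22^{-s})^{s+1}=o(1)$. Markov's inequality gives (c). ∎

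Fix the first $H$ satisfying (a)–(c). For $y\in\{0,1\}^t$, let $\hat y\in\{0,1\}^n$ repeat each bit $\lfloor n/t\rfloor$ times and pad with zeros. The class $C_\mu$ consists of the indicators of all isometric images of the sets $\hat A_v=\{\hat y:y\in A_v\}$, where $v$ is not bad. Each concept has a polynomial-size circuit, which undoes the isometry, reads $u$, and checks the remaining bits.

### 5.2 Proof of Theorem 15

We first show that the VC dimension is at most $s$. Suppose that a set $X$ of $s+1$ points is shattered. After applying an isometry we may assume that $X\subseteq\hat A_v$, where $v$ is not bad. For each $x\in X$ there are a key $v'$ and an isometry $\gamma$ with
$$\gamma(X\setminus\{x\})\subseteq\hat A_{v'},\qquad\gamma x\notin\hat A_{v'}.$$

Write a tuple of points as the rows of a matrix. Two tuples are related by an isometry exactly when their matrices have the same multiset of columns, up to complementing columns. Removing the padding and the repetitions preserves this condition. So the $s$ points of $A_v$ underlying $X\setminus\{x\}$ are carried to the corresponding points of $A_{v'}$ by an isometry of $\{0,1\}^t$. By (b) this isometry touches at most $t/4$ coordinates, so it moves each point by at most $t/4$. By (a), corresponding points have the same index.

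Thus $v'=v$, and $\gamma$ fixes $X\setminus\{x\}$ pointwise but moves $x$. So $x$ violates an equation $x_i=x_{\pi(i)}\oplus c_i$ which all the other points of $X$ satisfy. On the underlying $t$-bit strings this is a short equation. As $x$ was arbitrary, $v$ is bad, a contradiction.

For the upper bound on $\mathcal{CSC}$, note that each concept has $M$ positive points. The learner which accepts only the positive examples it has seen has expected error at most $M/(m+1)$ after $m$ examples. Hence $\lceil10M/\epsilon\rceil$ examples suffice.

For the lower bound, suppose that a polynomial-time learner uses $m\le M/(32\epsilon)$ examples for infinitely many $n$. Take the target $\hat A_v$ and the distribution which outputs

- $\hat y_{(v,0^\mu)}$, with probability $1-16\epsilon$;
- $\hat y_{(v,u)}$ for uniform $u$, with probability $8\epsilon$;
- $\hat w$ for uniform $w\in\{0,1\}^t$, with probability $8\epsilon$.

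A polynomial-size circuit which contains $H$ and has an oracle for $F_v$ can simulate the learner. It labels examples of the third kind by 0, and the probability that any such label is wrong is at most $mM2^{-t}=o(1)$. Let $h$ be the resulting hypothesis, and for fresh uniform $u,w$ let
$$\Delta=h(\hat y_{(v,u)})-h(\hat w).$$

If $h$ has error less than $\epsilon$, then the conditional expectation of $\Delta$ is at least $7/8-o(1)$. By (c), for a uniform key we have
$$\mathbf E\Delta\ge\tfrac9{10}\cdot\tfrac78-\tfrac1{10}-o(1)>\tfrac23.$$
Now replace $F_v$ by a random function, and stop the learner when it reaches its time bound. Couple $w$ so that its first $\mu$ bits are $u$. Unless $u$ was queried during the simulation, the two test points have the same conditional distribution. Hence
$$\mathbf E\Delta\le\frac{1+8\epsilon m}M\le\tfrac14+o(1).$$
This contradicts the pseudorandomness of $F$. So every polynomial-time learner needs more than $M/(32\epsilon)$ examples for all large $n$, which gives both assertions. ∎

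Permutations are essential in Theorem 10, since negations alone leave the gap of Theorem 1 intact.

**Observation 17** *If one-way functions exist, then for every $k\ge1$ there is a class closed under negating variables which has VC dimension at most 4 and $\mathcal{CSC}=\Theta(n^k/\epsilon)$.*

**Proof:** Take $\mu=\lceil k\log n\rceil$, so that $t=n$, and use all translates of all the sets $A_v$. In the proof of Claim 16(b), a nonzero translation has no loops. The probability that some nonzero translation has two disjoint arcs is at most $2^t((NM)^22^{-t})^2=o(1)$. Choose $H$ which avoids this event and satisfies (a). Then each nonzero translation has at most three arcs, so distinct concepts share at most three positive points. No five points are therefore shattered. The bounds on $\mathcal{CSC}$ are proved as above. ∎

## 6 Conclusion

For general classes, VC dimension does not control the cost of efficient learning. We have shown that closure under renaming variables restores this control, with an exponential loss. If one-way functions exist, then this loss is necessary, and $O(\log n)$ is exactly the range of VC dimension which guarantees polynomial-time learnability of a permutation-closed class.

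Several questions remain. We do not know whether the restriction $d\le n^{1/4}$ can be removed from Theorem 3, although it plays no role in the polynomial-time range. We have not tried to find the best constant in Theorem 4. Our lower bound requires $d=\omega(\log\log n)$, and it would be interesting to extend it to every unbounded $d$.

Finally, the hard concepts of Section 5 are pseudorandom sparse sets, while those of [21] are decision lists of constant width. Can a permutation-closed class of such decision lists have logarithmic VC dimension and computational sample complexity $n^{\Omega(1)}$?

## References

[1] N. Alon, J. Fox, and Y. Zhao, Efficient arithmetic regularity and removal lemmas for induced bipartite patterns, *Discrete Analysis* (2019), Paper 3.

[2] E. Blais, A. Weinstein, and Y. Yoshida, Partially symmetric functions are efficiently isomorphism testable, *SIAM J. Comput.* **44** (2015).

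[3] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan, Computational-statistical tradeoffs from NP-hardness, arXiv:2507.13222, 2025.

[4] S. Chakraborty, E. Fischer, D. García-Soriano, and A. Matsliah, Junto-symmetric functions, hypergraph isomorphism and crunching, in "Proc. 27th IEEE Conf. on Computational Complexity," 2012.

[5] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, Some intersection theorems for ordered sets and graphs, *J. Combin. Theory Ser. A* **43** (1986).

[6] P. Clote and E. Kranakis, Boolean functions, invariance groups, and parallel complexity, *SIAM J. Comput.* **20** (1991).

[7] G. Conant, A. Pillay, and C. Terry, Structure and regularity for subsets of groups with finite VC-dimension, *J. Eur. Math. Soc.* **24** (2022).

[8] A. Daniely, N. Linial, and S. Shalev-Shwartz, More data speeds up training time in learning halfspaces over sparse vectors, in "Advances in Neural Information Processing Systems 26," 2013.

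[9] S. E. Decatur, O. Goldreich, and D. Ron, Computational sample complexity, *SIAM J. Comput.* **29** (2000).

[10] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, A general lower bound on the number of examples needed for learning, *Inform. and Comput.* **82** (1989).

[11] P. Frankl and J. Pach, On disjointly representable sets, *Combinatorica* **4** (1984).

[12] O. Goldreich, S. Goldwasser, and S. Micali, How to construct random functions, *J. ACM* **33** (1986).

[13] P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, and A. Wigderson, Smooth boolean functions are easy: efficient algorithms for low-sensitivity functions, in "Proc. Innovations in Theoretical Computer Science," 2016.

[14] S. Hanneke, Refined error bounds for several learning algorithms, *J. Mach. Learn. Res.* **17** (2016).

[15] S. Hanneke and L. Yang, Minimax analysis of active learning, *J. Mach. Learn. Res.* **16** (2015).

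[16] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, A pseudorandom generator from any one-way function, *SIAM J. Comput.* **28** (1999).

[17] D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Inform. and Comput.* **115** (1994).

[18] N. Littlestone, From on-line to batch learning, in "Proc. Second Ann. Workshop on Computational Learning Theory," 1989.

[19] A. Novikoff, On convergence proofs on perceptrons, in "Proc. Symp. on the Mathematical Theory of Automata," 1962.

[20] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* **13** (1972).

[21] R. A. Servedio, Computational sample complexity and attribute-efficient learning, *J. Comput. System Sci.* **60** (2000).
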